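\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Dynamic Intrusion Detection under Evolving Attack Laws: The Probing Cost of Not Knowing the Future}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyber network has $N$ heterogeneous components, and probing a component resets it. The attack law that follows a reset is disclosed only by the probe. It may change arbitrarily between resets, provided that a later reset never raises the expected cost of a slot. We ask how many probes per slot an online policy needs to match the best schedule that has $K$ probes per slot and knows every law in advance. For per-slot component costs in $[0,1]$, we give a deterministic policy whose cost over $T$ slots is at most $1+\epsilon$ times the optimum plus $\delta T$. It uses $O(K\ell/\epsilon)$ probes per slot, where $\ell=1+\min\{\log(N/K),\log\log(N/\delta)\}$. For $\delta\le1/N$ and large $\ell$, order $K\ell$ probes are necessary, even with randomization and with any fixed ratio in place of $1+\epsilon$. We then allow hidden non-Markovian processes that a probe does not restart. If the components are independent and a probe reveals the history of its component, a policy that uses only conditional expected costs is within $1+\epsilon$ of the optimal $K$-probe policy. For fixed $\epsilon$ it needs $O(K\log(N/K)\log\log(N/K))$ probes. This covers finite buffers with holding and loss costs under general arrivals.
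\end{abstract}

\section{Introduction}
An Intrusion Detection System (IDS) that can examine only a few components of a large network at a time must decide where to look. Liu and Zhao~\cite{LZ} modeled this decision as a restless bandit with reset. After each probe, the probability that a component is abnormal grows along a fixed and known sequence. They derived the Whittle index and proved that the index policy is optimal for identical components. For heterogeneous components their evidence is numerical.

The problem that motivated them is larger. Their introduction describes intruders whose behavior evolves. Their section on queuing asks for partially full buffers with loss costs, and for \emph{partial reset} models in which service does not restart the arrival process. In such systems a good decision today depends on laws that will hold only tomorrow, or on the information that a probe will bring.

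In this paper we keep one feature of their model: a more recent reset is never worse. We compare a policy that has no model of how the laws evolve with an optimal policy that has one. The difference is measured by the number of extra probes that makes up for it.

\subsection{Main Results}
Logarithms are to base $2$. Every result assumes the monotonicity condition just stated.

First, let the attack laws be arbitrary, with each probe disclosing the law of the cycle that it starts. The benchmark has $K$ probes per slot and knows all laws in advance. With per-slot costs in $[0,1]$, we obtain ratio $1+\epsilon$ and additive error $\delta$ per slot from $O(K\ell/\epsilon)$ probes per slot, where
\begin{equation}\label{eq:ell}
\ell=1+\min\{\log(N/K),\ \log\log(N/\delta)\}
\end{equation}
(Theorem~\ref{thm:upper}). This holds for every $N$, $K$ and horizon. An inverse polynomial error thus costs only a factor $O(\log\log N)$ in probes, and zero additive error costs a factor $O(\log(N/K))$.

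Second, this order is exact. For any fixed ratio, $\delta\le1/N$ and large $\ell$, every randomized online policy needs $\Omega(K\ell)$ probes (Theorem~\ref{thm:lower}). The overhead comes from the per-slot constraint. Under an average constraint, a rule with one tuned parameter needs only $(1+1/\epsilon)K$ probes (Theorem~\ref{thm:relaxed}).

Third, let each component be driven by an arbitrary hidden process that probing does not restart. Assume that the components are independent and that a probe reveals the history of its component. A policy that only ranks components by conditional expected cost then has ratio $1+\epsilon$, with no additive error (Theorem~\ref{thm:hidden}). For fixed $\epsilon$ its overhead is within $O(\log\log(N/K))$ of the best possible for such policies. With extra servers, this gives a guarantee for the queuing extensions proposed in~\cite{LZ}.

Theorem~\ref{thm:upper} determines an order of growth, and its absolute constant is very large. The constants in Theorems~\ref{thm:relaxed} and~\ref{thm:hidden} are small.

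\subsection{Related Work}
Whittle's index policy~\cite{Whittle} is asymptotically optimal under a global attractor condition~\cite{WW}. Indexability of reset processes was studied further in~\cite{LWZ,TM}. Constant-factor guarantees are known for monotone bandits~\cite{GMS} and for linear age costs~\cite{Kadota}, and a large-system guarantee is known for heterogeneous arms~\cite{NG}. These results use no extra probes, but they require known, time-invariant dynamics. Even fixed laws are hard to optimize exactly. With step laws and $K=1$, attaining zero cost is the pinwheel problem, which is PSPACE-complete for binary inputs~\cite{Fotakis} (see also~\cite{KM}).

Kolobov, Bubeck and Zimmert~\cite{KBZ} allow adversarial cost curves that must be learned from samples. Their benchmark is the best fixed vector of probing rates under an average constraint. Our policy receives more feedback, but it obeys a constraint in every slot and competes with every schedule.

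Comparison against a benchmark with fewer resources is due to Kalyanasundaram and Pruhs~\cite{KP}. Constant extra speed suffices in broadcast scheduling~\cite{EP,IM}, where arrivals are observed and costs are linear. General delay costs for observed jobs are studied in~\cite{IMP}. The closest quantitative analogue concerns value maximization in overloaded deadline scheduling with importance ratio $k$. There, speed $O(\log k)$ suffices to match the offline optimum~\cite{LT} and $\Omega(\log\log k)$ is necessary~\cite{Chrobak}. Our objective is different, and a policy here cannot tell beforehand whether a probe will remove any cost.

Several ingredients are borrowed. The rule of Sec.~\ref{sec:relaxed} is the cost balancing idea of~\cite{DGS,Levi}. Screening resembles successive halving~\cite{KKS}. The decomposition in Lemma~\ref{lem:load} is the stopping-time argument of John and Nirenberg~\cite{JN}. To our knowledge, Theorems~\ref{thm:upper}--\ref{thm:hidden} are new.

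\section{Network Model}\label{sec:model}
There are $N$ components and slots $t=1,\dots,T$. A probe at time $s$ takes place at the end of slot $s$. All components are probed for free at time $0$. Intervals such as $(x,y]$ are sets of integers, and $|\cdot|$ denotes cardinality.

If component $n$ was last probed at time $s<t$, its expected cost in slot $t$ is $r_n(s,t)\in[0,1]$. For intrusion detection,
\[
r_n(s,t)=c_n\,p_{n,s}(t-s),
\]
where $c_n\le1$ is the cost of an abnormal slot and $p_{n,s}$ is the attack law that follows a reset at time $s$. We set $r_n(s,t)=0$ for $t>T$. The only structural assumption is the following.

\smallskip
\noindent\emph{M:} $r_n(s,t)\ge r_n(s',t)$ whenever $s\le s'<t$.
\smallskip

The cost of a schedule is the sum of $r_n(s,t)$ over all $n$ and $t$, where $s$ is the last probe of $n$ before slot $t$. Let $1\le K<N$. We write $\OPT$ for the least cost of a schedule with at most $K$ probes at each time, and call such a schedule the \emph{benchmark}. If attacks restart independently at each probe, the expected cost of an adaptive policy is an average of schedule costs. So observing the component states would not improve on $\OPT$.

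An \emph{online policy} learns the row $r_n(s,\cdot)$ when it probes $n$ at time $s$. It knows nothing else about $r$.

A fixed law $p_{n,s}=p_n$ gives the model of~\cite{LZ}, except that a repaired component there is immune for one further slot. Immunity can only lower the expected cost of a fixed schedule. Conversely, take a $K$-probe policy in that model and repeat, one slot later, each probe that finds an abnormal state. Without immunity, the resulting $2K$-probe schedule pays more only in the slot after a detection, where it pays $c_np_n(1)$. Each detection has already cost $c_n$. Our upper bounds therefore carry over, with $2K$ in place of $K$ and an extra factor $1+\max_np_n(1)$ in cost.

\section{The Screening Policy}

\subsection{Probing under a Relaxed Constraint}\label{sec:relaxed}
Fix a price $z>0$. After probing $n$ at time $s$, the \emph{price rule} probes it again at the first time $e>s$, if any, with $\sum_{t=s+2}^{e+1}r_n(s,t)>z$.

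\begin{theorem}\label{thm:relaxed}
Under M, the price rule costs at most $\OPT+zKT$ and makes at most $KT+\OPT/z$ probes in total. If $\OPT>0$, the choice $z=\epsilon\,\OPT/(KT)$ gives ratio $1+\epsilon$ with at most $(1+1/\epsilon)K$ probes per slot on average.
\end{theorem}
\begin{IEEEproof}
The probes of a component divide its slots into \emph{cycles} $(s,e]$, the last of which ends at $T$. No schedule pays less than the rule in slot $s+1$, and the rest of the cycle costs at most $z$. At most $KT$ cycles contain a benchmark probe of their component. In every other cycle, M shows that the benchmark pays at least as much as the rule. This proves the cost bound.

If one of these other cycles ends with a probe, the benchmark pays more than $z$ for that component in slots $s+2,\dots,e+1$. These ranges are disjoint, so there are at most $\OPT/z$ such cycles.
\end{IEEEproof}

Under a per-slot constraint, many components may fall due together. We cannot just discard some of them, since the benchmark may have dealt with all of them long before. We must probe them in advance, at the time scale on which the crowd forms. Doing so on all scales costs a factor $\log(N/K)$. The policy below screens only $O(\log\log(N/\delta))$ consecutive scales. It then uses a price, and resumes screening only where a crowd appears.

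\subsection{Windows and Scores}\label{sec:windows}
Let $\epsilon\in(0,1]$ and $\delta\in[0,1]$. Set
\[
m=\lceil2^{28}/\epsilon\rceil K,\qquad b=\lceil\log(20\log(N/\delta))\rceil,
\]
with $b=\infty$ if $\delta=0$. Let $D\ge1$ be the least power of two with $2mD\ge N$. Then $D\le N/K$, and
\[
h:=1+\min\{b,\log D\}\le7\ell .
\]

A \emph{window} is an interval $I=(x,x+|I|]\subseteq(0,D\lceil T/D\rceil]$, where $|I|\le D$ is a power of two that divides $x$. Windows of length $D$ are \emph{roots}. The two halves of a window are its \emph{children}. Put
\[
R_I=(x-2|I|,\,x-|I|],\qquad I^*=(x-2|I|,\,x+|I|].
\]
Window $I$ \emph{opens} just after time $x-2|I|$ and \emph{closes} just after time $x-|I|$. A window closes no later than its children open. Simultaneous steps are taken for longer windows first. Anything scheduled for a time $\le0$ is carried out at time $0$, when probes are free.

At any moment, the \emph{score} of component $n$ for $I$ is
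\begin{equation}\label{eq:score}
\sum_{t=s+1}^{x+|I|}r_n(s,t),
\end{equation}
where $s$ is the latest probe of $n$ so far. This is what the current cycle would cost if it lasted to the end of $I$.

\subsection{The Rules}
Each window $I$ receives a set $C_I$ of \emph{candidates} and a set $S_I\subseteq C_I$ of \emph{survivors}. Ties are broken by component number.

\begin{itemize}
\item[R1] A \emph{screened} window has a rank between $0$ and $b$. When it opens, it requests one probe of each candidate during $R_I$. When it closes, the $m|I|$ candidates with the highest scores survive (all of them, if there are fewer). Let $\theta_I$ be the highest score of an eliminated candidate, or $0$ if there is none.
\item[R2] A root is screened with rank $0$, and all components are candidates. The children of a screened window $I$ of rank $d<b$ are screened with rank $d+1$ and candidate set $S_I$.
\item[R3] A screened window $Z$ of rank $b$ is a \emph{zone} and has a price $z_Z$. Let $I$ be a child of $Z$ or of a quiet window of $Z$. When $I$ opens, $C_I$ consists of the survivors of its parent whose score for $I$ exceeds $z_Z$. If $|C_I|\le m|I|$, then $I$ is a \emph{quiet} window of $Z$: it makes no requests and $S_I=C_I$. Otherwise $I$ is a \emph{crowded} window of $Z$, and it is screened with rank $0$.
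\item[R4] The survivors of the one-slot window $\{t\}$ are probed at time $t-1$.
\end{itemize}
In every case $|S_I|\le m|I|$ and $|C_I|\le2m|I|$.

A zone is \emph{congested} if its crowded windows cover more than a quarter of it. A rank-$0$ window of length at least $2^b$ is divided by R2 into zones $Z_1,\dots,Z_{2^b}$. Their prices are $z_1=z_2=\delta/K$ and
\begin{equation}\label{eq:price}
z_{i+2}=\begin{cases}2^7z_i,&Z_i\text{ congested},\\
\max\{\delta/K,\,z_i/2\},&\text{otherwise.}\end{cases}
\end{equation}
All windows in $Z_i$ open before the children of $Z_{i+2}$ do, so $z_{i+2}$ is known in time.

At each time the policy serves up to $18mh$ pending requests, those with the shortest $R_I$ first. A request still pending at the end of $R_I$ is served then in any case. We show below that this never happens. Every candidate of a screened window is thus probed in $R_I$, so
\begin{equation}\label{eq:fresh}
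s>x-2|I|\quad\text{for all }n\in C_I\text{ once }I\text{ has closed},
\end{equation}
where $s$ is the latest probe of $n$.

The policy evaluates $O(m|I|)$ scores per window and solves no dynamic program.

\section{Performance of the Screening Policy}
\begin{theorem}\label{thm:upper}
Assume M and $r_n(s,t)\in[0,1]$. For all $\epsilon\in(0,1]$ and $\delta\in[0,1]$, the screening policy uses at most $19mh=O(K\ell/\epsilon)$ probes at each time, and its cost is at most
\[
(1+\epsilon)\,\OPT+\delta T .
\]
\end{theorem}

The proof consists of three lemmas. The first bounds the number of probes. The second bounds the excess cost by a quantity $G$, and the third bounds $G$ by the cost of the benchmark.

\subsection{The Number of Probes}
\begin{lemma}\label{lem:load}
The screened windows contained in a window $Y$ have total length at most $3h|Y|$. The policy uses at most $19mh$ probes at each time.
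\end{lemma}
\begin{IEEEproof}
If $\log D\le b$, there are only $h$ window lengths and the first claim is clear. So let $h=b+1$.

Consider the $B=2^b$ zones of a rank-$0$ window $J$. By~\eqref{eq:fresh}, every score tested in R3 is at most $3D$. A zone with price at least $3D$ is therefore not congested. Hence no price produced by~\eqref{eq:price} exceeds $384D$, including $z_{B+1}$ and $z_{B+2}$. It follows that
\[
0\le\log(z_iK/\delta)\le\log(384N/\delta)\le10\log(N/\delta)\le B/2 .
\]
Suppose $u$ of the $B/2$ zones of one parity are congested. The logarithm of the price rises by $7$ after each of them and falls by at most $1$ after each of the others. So $7u-(B/2-u)\le B/2$, that is, $u\le B/8$.

Congested zones thus cover at most a quarter of $J$. Crowded windows cover at most a quarter of every other zone. So the rank-$0$ windows strictly inside $J$ cover at most half of $J$. This is also true if $J$ is too short to have zones. By induction, the screened windows in $J$ have total length at most
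\[
h|J|(1+\tfrac12+\tfrac14+\cdots)=2h|J|.
\]
Apply this to the maximal rank-$0$ windows in $Y$. Any other screened window in $Y$ is reached from $Y$ by R2 alone, and these windows contribute at most $h|Y|$. This proves the first claim.

Now suppose that a request with interval $Y=R_I$ is not served within the quota. At every time in $Y$, the full quota then went to requests with intervals no longer than $Y$. These intervals are dyadic, so they lie in $Y$. Hence more than $18mh|Y|$ requests have intervals in $Y$.

But $R_{I'}\subseteq Y$ implies that $I'$ lies in one of $Y$, $Y+|Y|$ and $Y+2|Y|$. By the first claim, there are at most $2m\cdot9h|Y|$ such requests, a contradiction. Rule R4 adds at most $m$ probes.
\end{IEEEproof}

\subsection{The Excess Cost}
Call a pair $(Q,w)$ \emph{certified} in either of two cases:
\begin{itemize}
\item $Q$ is screened and $w=\theta_Q>0$;
\item $Q$ is a congested zone and $w=z_Q$.
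\end{itemize}
For $w>0$, let $U_w$ be the union of the windows $Q$ over all certified pairs $(Q,w')$ with $w'\ge w$. Define
\[
G=\int_0^\infty|U_w|\,dw .
\]

\begin{lemma}\label{lem:excess}
The cost of the policy is at most $\OPT+\delta T+2^{11}KG$.
\end{lemma}
\begin{IEEEproof}
Consider a cycle $(s,e]$ of component $n$ under the policy. If the benchmark does not probe $n$ strictly between $s$ and $e$, then by M it pays at least as much in each slot of the cycle. Otherwise we charge the whole cycle to such a probe, at a time $o$ with $s<o<e$. At most $K$ cycles are charged to each time.

In a charged cycle, the policy does not probe $n$ at time $e-1$. By R4, there is a largest window $I\ni e$ with $n\notin S_I$. If $n$ was removed by R1, put $(Q,w)=(I,\theta_I)$. If it was removed by the price test of a zone $Z$, put $(Q,w)=(Z,z_Z)$.

In both cases the score of $n$ for $I$ was at most $w$. That score was computed from a probe no later than $s$, and $I$ ends no earlier than $e$. By M, the cycle costs at most $w$. Moreover, $n$ was a candidate of the screened window $Q$, so~\eqref{eq:fresh} gives $o\in Q^*$.

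For $k\ge0$, let $Q^{(k)}$ be $Q^*$ extended to the right by $2k|Q|$ slots. Let $g_k(o)$ be the largest $w$ among certified pairs $(Q,w)$ with $o\in Q^{(k)}$, or $0$ if there is none. Since $Q'\subseteq Q$ implies $Q'^{(k)}\subseteq Q^{(k)}$, passing to maximal windows gives
\[
|\{o:g_k(o)\ge w\}|\le(3+2k)|U_w|.
\]
Therefore $\sum_og_k(o)\le(3+2k)G$.

Suppose a zone $Z_i$ has price above $\delta/K$. Let $Z_{i-2k}$, $k\ge1$, be the last earlier congested zone of the same parity. By~\eqref{eq:price}, $z_i=2^{8-k}z_{i-2k}$, and $Z_i^*\subseteq Z_{i-2k}^{(k)}$. Every cycle charged to time $o$ thus costs at most
\[
\delta/K+g_0(o)+\sum_{k\ge1}2^{8-k}g_k(o).
\]
Sum over $o\le T$ and multiply by $K$. The lemma follows because $3+\sum_{k\ge1}2^{8-k}(3+2k)=1795<2^{11}$.
\end{IEEEproof}

\subsection{A Lower Bound on the Benchmark Cost}
A certified pair exhibits more costly components than the benchmark can probe. The difficulty is that the same benchmark cost may be exhibited on many scales and at many prices.

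\begin{lemma}\label{lem:cert}
$G\le2^{17}\,\OPT/m$.
\end{lemma}
\begin{IEEEproof}
Let $O_w$ be the union of the intervals $Q^*$ over all certified pairs $(Q,w')$ with $w'\ge w$. Then $|U_w|\le|O_w|\le3|U_w|$. Put $A=256$, and call the numbers $A^k$, $k\in\mathbb Z$, \emph{levels}. The sum over levels
\[
\Phi=\sum_ww|O_w|
\]
is finite, and $G\le A\Phi$.

\emph{Step 1: test intervals.} Fix a level $w$. A \emph{witness} is either a screened window $I$ with $\theta_I\ge w$, or a crowded window $I$ of a congested zone with price at least $w$. In both cases we can choose $m|I|$ candidates of $I$ whose score for $I$ was at least $w$. The score is taken at closing in the first case and at opening in the second.

For each chosen candidate $n$, let $E=(s,x+|I|]$ be the range of the sum~\eqref{eq:score}. We call it a \emph{test interval} of $n$. By~\eqref{eq:fresh}, applied to $I$ or to its zone,
\begin{equation}\label{eq:test}
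I\subseteq E\subseteq O_w,\qquad\sum_{t\in E}r_n(s,t)\ge w .
\end{equation}

\emph{Step 2: disjointness at one level.} The witnesses cover at least a quarter of $U_w$. Any finite family of intervals has a disjoint subfamily covering half of its union: take a minimal subcover and keep its odd or its even members. We can thus select witnesses whose intervals $I^*$ are disjoint and which satisfy
\[
\sum|I|\ge|U_w|/24\ge|O_w|/72 .
\]
Discard the selected witnesses that lie in $O_{Aw}$. The others supply at least $m(|O_w|/72-|O_{Aw}|)$ test intervals, none of which lies in $O_{Aw}$.

Suppose $n$ is chosen in three of these witnesses $I_1,I_2,I_3$, in order of time. It is probed in $R_{I_2}\subseteq I_2^*$. That probe comes after the end of $I_1$ and before $I_3$ opens. So its test intervals for $I_1$ and $I_3$ are disjoint. Keep the first, third, fifth, \dots\ test interval of each component. At least half of the intervals remain, and those of any one component are disjoint.

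Finally, discard every test interval during which the benchmark probes the component concerned. This removes at most $K|O_w|$ intervals. The number left is
\[
\nu_w\ge\frac m{144}|O_w|-\frac m2|O_{Aw}|-K|O_w| .
\]
By M and~\eqref{eq:test}, the benchmark pays at least $w$ on each of them. Summing over levels gives
\begin{equation}\label{eq:count}
\sum_ww\nu_w\ge\Big(\frac m{144}-\frac m{2A}-K\Big)\Phi\ge\frac{m\Phi}{256}.
\end{equation}

\emph{Step 3: disjointness across levels.} Fix a component and go through its remaining test intervals from the highest level down. Accept an interval if it is disjoint from all those accepted so far.

An accepted interval $E$ of level $w$ lies in $O_w$, and $O_w\subseteq O_{Aw'}$ for every level $w'<w$. So no remaining interval of level $w'$ is contained in $E$. Those that meet $E$ contain one of its two endpoints, and there are at most two of them. The intervals rejected because of $E$ therefore have total level at most $2w/(A-1)\le w$.

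The accepted intervals of a component are disjoint, and the benchmark pays at least its level on each. Hence $\sum_ww\nu_w\le2\,\OPT$. With~\eqref{eq:count}, this gives $G\le A\Phi\le2^{17}\OPT/m$.
\end{IEEEproof}

By Lemmas~\ref{lem:excess} and~\ref{lem:cert}, the cost is at most $(1+2^{28}K/m)\OPT+\delta T$. Together with Lemma~\ref{lem:load}, this proves Theorem~\ref{thm:upper}.

\section{Optimality of the Probing Overhead}
The next bound holds over arbitrarily long horizons, so an additive constant cannot absorb it.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$, let $L\ge1$ be an integer with $2^LK\le N$, and put $\rho=2^{2L+5}\alpha$. Let $T$ be a multiple of $2^{L+3}$. For every randomized online policy with at most $LK/8$ probes per slot, there are attack laws satisfying M, with all $c_n=1$, under which its expected cost is at least
\[
\alpha\,\OPT+\rho^{-2^L}T .
\]
\end{theorem}
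\begin{IEEEproof}
Put $P=2^{L+2}$ and divide the horizon into frames of $2P$ slots. For $0\le j<L$, form a group of $2^jK$ components. The remaining components are never attacked.

Consider one frame, with times measured from its start. Each component of group $j$ has as \emph{tasks} the consecutive intervals $(x,y]$ of length $2^{j+2}$ that partition $(0,P]$. A task ending at $y$ has weight $w(y)=\rho^{(y-P)/4}\le1$. The frame has a parameter $u\in\{4,8,\dots,P\}$. For integers $s<t$, define
\[
f_n(s,t)=\max\{w(y):(x,y]\text{ a task of }n,\ s\le x,\ y<t\}
\]
if $s\le u$, and $f_n(s,t)=0$ if $s>u$. An empty maximum is $0$.

For $t\le T$, let $r_n(s,t)$ be the maximum of these functions over all frames. It is nonincreasing in $s$ and nondecreasing in $t$, so its rows are attack laws satisfying M.

\emph{The benchmark.} Let $I_j$ be the task of group $j$ that contains $u$. Request one probe of every member of the group in $I_j$, and one in the next interval of the same length. A dyadic interval of length $2^{j+2}$ contains the intervals of at most $2\sum_{i\le j}2^iK<2^{j+2}K$ requests. As in Lemma~\ref{lem:load}, serving the shortest interval first meets all requests with $K$ probes per slot.

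The second probe comes after $u$ and within the frame, and it ends the frame's contribution to the cost. Only tasks ending before $u$ can contribute until then. The frame therefore adds at most
\begin{equation}\label{eq:frameopt}
2^LK\cdot2P\cdot w(u)/\rho=Kw(u)/(4\alpha)
\end{equation}
to $\OPT$.

\emph{The policy.} We choose the parameters frame by frame. Rows disclosed before a frame begins do not depend on its parameter. With the earlier parameters fixed, first run the policy with $u=P$ in the current frame.

There are $LKP/4$ pairs of a component and one of its tasks. The policy makes at most $LKP/8$ probes in $(0,P]$. So in at least $LKP/8$ pairs the component is not probed during the task. There are $P/4$ possible endpoints. For one of them, call it $u$, the expected number of missed pairs ending at $u$ is at least $LK/2\ge K/2$.

Make this $u$ the parameter of the frame. No row with $s\le u$ changes, so the probes up to time $u$ keep their distribution. Each missed pair ending at $u$ costs at least $w(u)$ in slot $u+1$. The expected cost in the frame is thus at least $Kw(u)/2$. It exceeds $\alpha$ times~\eqref{eq:frameopt} by at least
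\[
Kw(u)/4\ge\rho^{1-2^L}/4\ge2P\rho^{-2^L}.
\]
Summing over frames proves the theorem.
\end{IEEEproof}

Fix $\alpha>1$, let $\delta\le1/N$, and take $L=\lfloor\ell/2\rfloor-1$. By~\eqref{eq:ell}, we have $2^LK\le N$ and $\log(1/\delta)\ge2^{\ell-2}$. Hence $\rho^{-2^L}>\delta$ once $\ell$ is large in terms of $\alpha$. In this range, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the least number of probes per slot that guarantees cost $\alpha\,\OPT+\delta T$ is
\[
\Theta\big(K\min\{\log(N/K),\ \log\log(1/\delta)\}\big).
\]

The factor $1/\epsilon$ is also needed. Let a policy have $K'$ probes, with $K\le K'\le N/2$, and let $T=2$. Take $2K'$ components that each cost $1$ in slot $2$, and let a probe at time $1$ remove this cost for only $K$ of them, chosen at random. The policy finds at most $K/2$ of these on average, so its ratio is at least $1+K/(4K')$. We do not claim that the product $\ell/\epsilon$ is necessary.

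\section{Partial Reset Models}\label{sec:hidden}
We now let a probe remove the damage without restarting the process that causes it. Component $n$ has a filtration $(\mathcal G_{n,s})_{s\ge0}$ and integrable random costs $X_n(s,t)\ge0$, which vanish for $t>T$. It pays $X_n(s,t)$ in slot $t$ if its last probe was at time $s$. We assume the following.
\begin{itemize}
\item[P1] $X_n(s,t)$ is almost surely nonincreasing in $s$.
\item[P2] The filtrations and cost arrays do not depend on the policy, and they are independent across components.
\item[P3] A probe of $n$ at time $s$ reveals $\mathcal G_{n,s}$. Nothing else is observed.
\end{itemize}
For example, let the attack times form an arbitrary random set, let $X_n(s,t)$ be $c_n$ times the indicator of an attack in $(s,t]$, and let a probe read the component's log. No Markov or stationarity property is assumed.

In this section, $\OPT$ is the expected cost of any given $K$-probe policy, again called the benchmark. It may know the laws of all the processes and may probe purely for information. Our policy uses only the \emph{forecasts}
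\[
r_n(s,t)=\E[X_n(s,t)\mid\mathcal G_{n,s}]
\]
at its own probing times. New information can raise a forecast, so M may fail and Theorem~\ref{thm:upper} does not apply. Put
\[
L=1+\lceil\log(N/K)\rceil,\qquad k_0=1+\Big\lceil\frac{\log(2L/\epsilon)}{\log(1+\epsilon/2)}\Big\rceil .
\]

\begin{theorem}\label{thm:hidden}
Under P1--P3, for every $\epsilon\in(0,1]$ there is a policy that uses only forecasts, makes at most $3(2L+1)k_0K$ probes per slot, and has expected cost at most $(1+\epsilon)\OPT$ against every benchmark.
\end{theorem}
\begin{IEEEproof}
Use the windows of Sec.~\ref{sec:windows} with $D=2^{L-1}$ and $m=3k_0K$. Keep R2, with $b=\infty$, and R4. Replace R1 as follows.

The candidates of $I$ are probed during $R_I$ in numerical order, $2m$ at a time. Let $s_n(I)\ge0$ be the time of this probe of $n$. The score of $n$ is
\[
v_n(I)=\sum_{t\in I}r_n(s_n(I),t),
\]
regardless of any later probe. Let $V_k$ be the total score left after deleting the $3kK|I|$ highest scores. Choose the least $k\in\{1,\dots,k_0-1\}$ with $V_k\le(1+\epsilon/2)V_{k+1}$, and take $k=k_0$ if there is none. The $3kK|I|$ candidates with the highest scores survive.

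As before, $|S_I|\le m|I|$ and $|C_I|\le2m|I|$. So at most $(2L+1)m$ probes are made at any time. If $k=k_0$, then $V_k\le(1+\epsilon/2)^{1-k_0}V_1$. In all cases, therefore,
\begin{equation}\label{eq:cut}
V_k-V_{k+1}\le\frac\epsilon2V_{k+1}+\frac{\epsilon}{2L}V_1 .
\end{equation}

Run both policies on the same sample path. Call a candidate $n$ of $I$ \emph{touched} if the benchmark probes it after $s_n(I)$ and no later than the end of $I$. Such probes lie in $I^*$, so at most $3K|I|$ candidates are touched. The next lemma says that the benchmark cannot select them by using information about them that our forecast lacks.

\begin{lemma}\label{lem:info}
Let $F$ be the event $\{n\in C_I\}$, or its intersection with any of the events that $n$ is eliminated at $I$, touched, or untouched. Then
\[
\E\Big[\mathbf 1_F\sum_{t\in I}X_n(s_n(I),t)\Big]=\E[\mathbf 1_Fv_n(I)].
\]
\end{lemma}
\begin{IEEEproof}
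Let $\mathcal H_{n,s}$ be generated by $\mathcal G_{n,s}$, the entire filtrations and costs of the other components, and the benchmark's random seed. By P2,
\[
\E[X_n(s,t)\mid\mathcal H_{n,s}]=r_n(s,t).
\]
It suffices to show that $F\cap\{s_n(I)=s\}\in\mathcal H_{n,s}$ for each possible $s$.

The ancestors of $I$ probe $n$ no later than the opening of $I$. By induction from the root, their scores and survivor sets are $\mathcal H_{n,s}$-measurable. So are $C_I$ and the probing times of its members. On $\{s_n(I)=s\}$, all scores at $I$ are then measurable, and so is the elimination of $n$.

Until its first probe of $n$ after time $s$, the benchmark observes only $\mathcal H_{n,s}$-measurable quantities. The time of that probe is therefore measurable, and it determines whether $n$ is touched.
\end{IEEEproof}

For each pair $(n,t)$, either $n$ is probed at time $t-1$ by R4, or it is eliminated at exactly one window $I\ni t$. In the first case, P1 shows that we pay no more than the benchmark. In the second, we pay at most $X_n(s_n(I),t)$, and the benchmark pays at least this much if $n$ is untouched. The touched eliminated candidates of $I$ have total score at most $V_k-V_{k+1}$. By Lemma~\ref{lem:info}, our expected cost is at most
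\begin{equation}\label{eq:hiddenexcess}
\OPT+\E\sum_I(V_k-V_{k+1}),
\end{equation}
where $k$ and the $V$'s are those of window $I$.

The untouched eliminated candidates of $I$ have total score at least $V_{k+1}$. Each pair $(n,t)$ is eliminated at most once, so Lemma~\ref{lem:info} gives $\E\sum_IV_{k+1}\le\OPT$. Likewise, the untouched candidates have total score at least $V_1$. Each slot lies in $L$ windows, so $\E\sum_IV_1\le L\cdot\OPT$. Substituting~\eqref{eq:cut} into~\eqref{eq:hiddenexcess} completes the proof.
\end{IEEEproof}

Trivial filtrations give back the model of Sec.~\ref{sec:model}. By Theorem~\ref{thm:lower}, any policy that uses only forecasts needs $\Omega(KL)$ probes for a finite ratio with no additive error. For fixed $\epsilon$, Theorem~\ref{thm:hidden} uses $O(KL\log L)$.

\section{Applications to Queuing Networks}
Consider $N$ buffers, where buffer $n$ has capacity $B_n$ and is emptied when served. It receives $\xi_n(t)$ customers in slot $t$ whatever its content, and the overflow is lost. If it was last served at time $s$, its content in slot $t$ is
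\[
Q_n(s,t)=\min\Big\{B_n,\ \sum_{u=s+1}^t\xi_n(u)\Big\}.
\]
With nonnegative holding and loss weights $a_n(t)$ and $c_n(t)$, the cost is
\[
X_n(s,t)=a_n(t)Q_n(s,t)+c_n(t)\big(Q_n(s,t-1)+\xi_n(t)-B_n\big)^+ .
\]
This is nonincreasing in $s$, so P1 holds. Assume that the costs are integrable and the buffers are independent.

Suppose first that the weights are deterministic and the arrivals are independent over time, with arbitrary time-varying distributions. The forecasts are then deterministic and satisfy M. After they are scaled into $[0,1]$, Theorem~\ref{thm:upper} applies.

For arbitrary arrival processes and random weights, Theorem~\ref{thm:hidden} applies if service reveals the buffer's record, including lost customers. For Markov-modulated arrivals and weights, it is enough that service reveal the current modulating state, since that state determines the forecasts. In both cases $O(KL\log L)$ servers come within any fixed ratio $1+\epsilon$ of the optimal $K$-server policy. This includes the partially full buffers, loss costs, random cost rates and partial resets raised in~\cite{LZ}. It does not include a hidden modulating state of which only the buffer content is seen.

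\section{Conclusion}
We studied intrusion detection when attack laws evolve arbitrarily, each probe discloses the current law, and a later reset is never worse. For a fixed ratio and additive error $\delta\le1/N$ per slot, not knowing the future laws costs a factor of order $\min\{\log(N/K),\log\log(1/\delta)\}$ in probes. For independent hidden processes whose history is revealed by probing, a nearly logarithmic factor replaces all planning. It remains open whether the doubly logarithmic bound extends to hidden processes, and what is possible when a probe of such a process returns only one bit.

\end{document}
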